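# A SHORT PROOF OF CONVERGENCE FOR TRUNCATED ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded regression function on $[a,b]^d$ is estimated from observations at random points by fitting an orthogonal series by least squares and truncating the result. Popiński (2001) derived convergence rates and strong consistency of this estimator from the Vapnik–Chervonenkis theory. We deduce all his theorems from one inequality, which is proved by estimating a Gaussian integral from below and from above. No symmetrization, covering numbers, VC-dimension or leave-one-out identities are needed.

2020 *Mathematics Subject Classification*: 62G08, 62G20.

*Key words and phrases*: truncated least squares, orthogonal series, generalization error, Gaussian integral, Cauchy–Binet formula.

## 1. Introduction

Suppose that we observe $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, where $f$ is an unknown function on $[a,b]^d$ with $|f|\le L$ for some $L>0$. The points $X_i$ are independent copies of a random variable $X$ whose distribution $\mu$ has a density $\varrho$. The errors $\eta_i$ are i.i.d., centred, of finite variance $\sigma_\eta^2$, and independent of the points. We write $\|\cdot\|$ and $\|\cdot\|_\mu$ for the norms of $L^2([a,b]^d)$ and $L^2(\mu)$, and $|\cdot|$ for the euclidean norm.

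Let $e_1,e_2,\dots$ enumerate the $d$-fold tensor products of a complete orthonormal system in $L^2[a,b]$ whose members are analytic in $(a,b)$. Put $e^N=(e_1,\dots,e_N)^T$ and $F_N=\operatorname{span}\{e_1,\dots,e_N\}$. For $N\le n$, let $A$ be the $n\times N$ matrix with rows $e^N(X_i)^T$.

This matrix has rank $N$ almost surely. Indeed, given its first $j<N$ rows, choose $c\ne0$ orthogonal to them. The nonzero analytic function $\langle c,e^N\rangle$ vanishes only on a Lebesgue null set, so the next row almost surely lies outside their span.

With $y=(Y_1,\dots,Y_n)^T$, the least squares fit is

$$\widehat f_n=\langle\widehat c,e^N\rangle,\qquad \widehat c=\arg\min_{c\in\mathbb R^N}|y-Ac|^2. \tag{1}$$

Thus $A\widehat c=\Pi y$, where $\Pi$ is the orthogonal projection onto the range of $A$. The estimator is the truncation of this fit at a level $B_n>0$:

$$\bar f_n=T\circ\widehat f_n,\qquad T(t)=\max\{-B_n,\min\{t,B_n\}\}. \tag{2}$$

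Its *generalization error* is the random variable

$$R_n=E_X(f(X)-\bar f_n(X))^2=\|f-\bar f_n\|_\mu^2 .$$

The main result of Popiński [12] is a rate of convergence of $R_n$ in probability for an arbitrary density (Theorem 3.1 there). It is accompanied by a variant for bounded densities (Theorem 3.2) and a strong consistency theorem (Theorem 4.1). The proofs rest on Pollard's uniform deviation inequality, Haussler's covering number bound and Dudley's bound on the VC-dimension. Györfi, Kohler, Krzyżak and Walk [5, Theorem 11.3] obtained a faster rate with tools of the same kind.

The simplest earlier route to the rates that we know is due to Mourtada, Vaškevičius and Zhivotovskiy [10, Theorem 1], who build on Forster and Warmuth [4]. They add an observation to the sample, delete each observation in turn, and express the resulting change of the fit through leverage scores. For $B_n^2\ge L^2+\sigma_\eta^2$ this gives

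$$ER_n\le\inf_{g\in F_N}\|f-g\|_\mu^2+\frac{8B_n^2N}{n+1},$$

which implies both rate theorems of [12]. The bound is not summable in $n$, and it does not yield strong consistency.

Here all three theorems are obtained from a single lemma, and the only property of least squares we use is $A\widehat c=\Pi y$. The plan of comparing a truncated $L^2(\mu)$ norm with the empirical norm is that of [12] and [5, Chapter 11]. Our contribution is the proof of this comparison.

Its ingredients have precedents. Replacing a supremum by a Gaussian average is the PAC-Bayesian device applied to least squares and Gram matrices by Audibert and Catoni [1] and Oliveira [11]; see also Mourtada [9]. Those works impose moment or small-ball conditions on the design. Conditioning on a few observations and summing over their choice is the sample compression idea of Littlestone and Warmuth [8], which Laviolette and Marchand [7] combined with PAC-Bayesian bounds. Berger and Pericchi [2] normalize a flat prior by a minimal subsample, and the Cauchy–Binet formula underlies volume sampling for least squares [3]. We have not seen the combination below elsewhere.

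Section 2 proves the comparison. The rates follow in Section 3 and strong consistency in Section 4. The theorems carry the same numbers as in [12].

## 2. An inequality for truncated linear combinations

We need two classical formulas. If a matrix $M$ has $N$ columns and rank $N$, then

$$\pi^{-N/2}\sqrt{\det M^TM}\int_{\mathbb R^N}e^{-|Mv|^2}\,dv=1. \tag{3}$$

Next, let $I$ run over the $N$-element subsets of $\{1,\dots,n\}$, and let $A_I$ consist of the rows of $A$ indexed by $I$. The Cauchy–Binet formula $\det A^TA=\sum_I(\det A_I)^2$ implies

$$\sqrt{\det A^TA}\le\sum_I|\det A_I|. \tag{4}$$

For $c\in\mathbb R^N$ put

$$\Psi(c)=E_X\min\{\langle c,e^N(X)\rangle^2,1\}.$$

**Lemma 2.1.** *Let $N\le n/2$. There is a random variable $W_n\ge1$ with $EW_n\le n^N$ such that, almost surely,*

$$\Psi(c)\le\frac8n\bigl(|Ac|^2+\ln W_n\bigr)\qquad\text{for all }c\in\mathbb R^N. \tag{5}$$

*Proof.* Define

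$$\Phi(v)=\frac n4\Psi(v)-|Av|^2,\qquad W_n=\pi^{-N/2}\sqrt{\det A^TA}\int_{\mathbb R^N}e^{\Phi(v)}\,dv .$$

Since $\max\{|s+t|,|s-t|\}\ge|s|$ for real $s,t$, we have $\Psi(c+v)+\Psi(c-v)\ge\Psi(c)$. Convexity of the exponential and the parallelogram law therefore give

$$\int e^{\Phi(v)}dv=\int\frac{e^{\Phi(c+v)}+e^{\Phi(c-v)}}2\,dv\ge e^{n\Psi(c)/8-|Ac|^2}\int e^{-|Av|^2}dv .$$

By (3) this is (5), and $c=0$ shows that $W_n\ge1$.

To bound $EW_n$, note that $e^{-t}\le1-\frac12\min\{t,1\}$ for $t\ge0$, whence $Ee^{-\langle v,e^N(X)\rangle^2}\le e^{-\Psi(v)/2}$. At least $n/2$ indices lie outside any given $I$, so by independence

$$E\bigl(e^{\Phi(v)}\mid X_i,\ i\in I\bigr)\le e^{-|A_Iv|^2}.$$

Now (4), Tonelli's theorem and (3) yield

$$EW_n\le\sum_I E\int\pi^{-N/2}|\det A_I|\,e^{-|A_Iv|^2}dv\le\binom nN\le n^N,$$

because each integral equals $1$ if $\det A_I\ne0$ and $0$ otherwise. ■

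## 3. Convergence of the generalization error in probability

For $g\in F_N$ write $r=(f(X_i)-g(X_i))_{i\le n}$, and let $\eta=(\eta_i)_{i\le n}$.

**Lemma 3.1.** *Let $N\le n/2$, $B_n\ge L$ and $g\in F_N$. Then, almost surely and whatever the values of the errors,*

$$R_n\le2\|f-g\|_\mu^2+\frac{16}n|\Pi(r+\eta)|^2+\frac{64B_n^2}n\ln W_n. \tag{6}$$

*Under the assumptions of Section 1 on the errors,*

$$ER_n\le18\|f-g\|_\mu^2+16\sigma_\eta^2\frac Nn+64\frac{B_n^2N\ln n}n. \tag{7}$$

*Proof.* The map $T$ is 1-Lipschitz, $|T|\le B_n$ and $T\circ f=f$. Comparing both $\bar f_n$ and $f$ with $T\circ g$, we get

$$|\bar f_n-f|\le\min\{|\widehat f_n-g|,2B_n\}+|f-g|.$$

If $g=\langle c,e^N\rangle$, it follows that

$$R_n\le8B_n^2\,\Psi\Bigl(\frac{\widehat c-c}{2B_n}\Bigr)+2\|f-g\|_\mu^2 .$$

Since $A(\widehat c-c)=\Pi(y-Ac)=\Pi(r+\eta)$, inequality (5) gives (6).

Given the points, $\eta$ has mean zero and covariance $\sigma_\eta^2$ times the identity, and $\operatorname{Tr}\Pi=N$. Hence

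$$E|\Pi(r+\eta)|^2=E|\Pi r|^2+\sigma_\eta^2N\le n\|f-g\|_\mu^2+\sigma_\eta^2N.$$

Also $E\ln W_n\le\ln EW_n\le N\ln n$. Taking expectations in (6) gives (7). ■

The main theorem of [12] is now immediate.

**Theorem 3.1.** *Let $f$ be bounded, and let $g_N\in F_N$ satisfy $\|f-g_N\|_\infty\to0$. Suppose that $0<\beta<1/2$ and*

$$N(n)\to\infty,\quad B_n\to\infty,\quad\frac{N(n)}n\to0,\quad\frac{N(n)B_n^4\ln n}{n^{1-2\beta}}\to0. \tag{8}$$

*Then, for every density $\varrho$, the estimator* (1), (2) *with $N=N(n)$ satisfies*

$$R_n=O_p\Bigl(\|f-g_{N(n)}\|_\infty^2+\sigma_\eta^2\frac{N(n)}n+n^{-\beta}\Bigr).$$

*Proof.* For large $n$ we may apply (7) with $g=g_{N(n)}$. We have $\|f-g\|_\mu\le\|f-g\|_\infty$, and by (8) the last term of (7) is $o(n^{-2\beta})$. Markov's inequality gives the claim, even with $n^{-2\beta}$ in place of $n^{-\beta}$. ■

When the density is bounded, approximation in mean square is enough.

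**Theorem 3.2.** *Let $f$ and $\varrho$ be bounded, and let $f_N$ be the orthogonal projection of $f$ onto $F_N$ in $L^2([a,b]^d)$. If* (8) *holds with $0<\beta<1/2$, then*

$$R_n=O_p\Bigl(\|f-f_{N(n)}\|+\sigma_\eta^2\frac{N(n)}n+n^{-\beta}\Bigr).$$

*Proof.* Argue as before with $g=f_{N(n)}$, using

$$\|f-f_N\|_\mu^2\le\|\varrho\|_\infty\|f-f_N\|^2\le\|\varrho\|_\infty\|f\|\,\|f-f_N\|.\qquad■$$

Corollaries 3.1 and 3.2 of [12] are these two theorems for particular choices of $N(n)$ and $\beta$.

**Remark 3.1.** The logarithm in (7) can be removed, although the theorems do not require this. Let $J$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $k=\lfloor(n+N)/2\rfloor$. Put $D=\sqrt{\det A^TA}$ and $D_J=\sqrt{\det A_J^TA_J}$. The Cauchy–Binet formula gives $D_J\le D$ and

$$E_JD_J^2=D^2\prod_{j=0}^{N-1}\frac{k-j}{n-j}\ge2^{-N}D^2,$$

so that $D\le2^NE_JD_J$. Use this in place of (4). As $n-k\ge n/4$, the proof of Lemma 2.1 goes through with $n/8$ instead of $n/4$ in the definition of $\Phi$. It gives $EW_n\le2^N$, and (5) with $16$ instead of $8$. Consequently,

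$$ER_n\le34\|f-g\|_\mu^2+(32\sigma_\eta^2+128B_n^2)\frac Nn .$$

## 4. Almost sure convergence of the generalization error

Now let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$, where $X$ has a density and $|Y|\le L$. Put $f(x)=E(Y\mid X=x)$ and $\eta_i=Y_i-f(X_i)$. The errors may depend on the points, but (6) still applies.

We use Hoeffding's inequality [6] in the following form. If $\xi_1,\dots,\xi_n$ are independent and centred, each takes values in an interval of length $2L$, and $q\in\mathbb R^n$ is a unit vector, then $P\{|\langle q,\xi\rangle|>t\}\le2e^{-t^2/(2L^2)}$ for $t>0$.

**Lemma 4.1.** *Suppose that $N=N(n)\le n/2$ for large $n$. Then, almost surely, for all large $n$,*

$$\ln W_n\le(N+2)\ln n\qquad\text{and}\qquad|\Pi\eta|^2\le6L^2N\ln n .$$

*Proof.* By Markov's inequality the first bound fails with probability at most $n^{-2}$. For the second, condition on the points and choose an orthonormal basis $q_1,\dots,q_N$ of the range of $A$. Then $|\Pi\eta|^2=\sum_k\langle q_k,\eta\rangle^2$, and by Hoeffding's inequality each term exceeds $6L^2\ln n$ with probability at most $2n^{-3}$. So the second bound also fails with probability at most $n^{-2}$, and the Borel–Cantelli lemma applies. ■

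**Theorem 4.1.** *Let $(e_k)$ be the trigonometric system on $[0,2\pi]^d$ or the Legendre system on $[-1,1]^d$. Suppose that $|Y|\le L$, that $X$ has a density, that $B_n\ge L$ for large $n$, and that*

$$N(n)\to\infty,\qquad\frac{N(n)B_n^2\ln n}n\to0 .$$

*Then $R_n\to0$ almost surely.*

These hypotheses are weaker than those of [12], which require $N(n)\to\infty$, $B_n\to\infty$, $N(n)B_n^4\ln n/n\to0$ and $B_n^4/n^{1-\delta}\to0$ for some $\delta>0$.

*Proof.* Fix a trigonometric, respectively algebraic, polynomial $g$. It belongs to $F_{N(n)}$ for large $n$. In (6) use $|\Pi(r+\eta)|^2\le2|r|^2+2|\Pi\eta|^2$. By the strong law of large numbers $|r|^2/n\to\|f-g\|_\mu^2$ almost surely. By Lemma 4.1 both $|\Pi\eta|^2/n$ and $B_n^2\ln W_n/n$ tend to zero almost surely. Therefore

$$\limsup_{n\to\infty}R_n\le34\|f-g\|_\mu^2\qquad\text{a.s.}$$

The boundary of the cube is $\mu$-null, so continuous functions with compact support in the open cube are dense in $L^2(\mu)$. By the Weierstrass theorems, each of them is a uniform limit of polynomials of either kind. It remains to let $g$ run through a sequence with $\|f-g\|_\mu\to0$. ■

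## 5. Conclusions

Lemma 2.1 replaces all the empirical process theory in [12]. Analyticity, orthogonality and the existence of a density entered Lemmas 2.1 and 3.1 only through the rank of $A$. Both lemmas therefore hold for any measurable functions $e_k$ and any design distribution for which this rank is almost surely $N$.

For the rate theorems alone, the leave-one-out proof in [10] is also short and has better constants. The simplification relative to it lies in the ingredients more than in the length: there is no enlarged sample, no refitting and no formula for the effect of deleting an observation. In addition, $\ln W_n$ has an exponential tail, so the same lemma gives strong consistency. The earlier proofs of that result known to us all require uniform laws of large numbers.

Finally, suppose that $\inf_{g\in F_N}\|f-g\|_\mu=O(N^{-\alpha})$ with $\alpha>0$, and that $N(n)$ is of order $n^{1/(1+2\alpha)}$. With $B_n=L$, Remark 3.1 gives $ER_n=O(n^{-2\alpha/(1+2\alpha)})$. This is Stone's rate [13], which also follows from [10] but is not reached by the bounds of [12].
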